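# The worst-case complexity of prior sensitivity analysis for g-prior variable selection

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Effective sample size; g-prior; inclusion probability; lower bound; median probability model; prior sensitivity; sequential Monte Carlo.

*MSC 2020:* Primary 62F15; secondary 65C05.

*Abstract:* Sensitivity to Zellner's g-prior can be displayed by plotting inclusion probabilities against $\log g$. Sequential Monte Carlo draws such plots cheaply when its particles seldom need to be moved. This paper determines how complicated the plots can be. With $p$ predictors, a uniform prior on models and $1\le g\le e^L$, the largest possible number of passages of an inclusion probability between 0.05 and 0.95 has order $\min\{L\sqrt p,\ p\sqrt L,\ p^2\}$. The upper bound holds for all data. Nearly collinear designs of full rank attain it for all large $p$, all $L\ge10$ and all sample sizes $n\ge p+2$. For $10\le L\le p$, the population version of the effective sample size rule makes order $L\sqrt p$ moves in the worst case, and no accurate particle method keeping the same effective sample size improves this order.

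*Résumé:* On étudie la sensibilité de la sélection de variables au paramètre $g$ de Zellner. Pour $p$ variables ($p$ grand), $n\ge p+2$ observations, une loi uniforme sur les modèles et $1\le g\le e^L$ avec $L\ge10$, le nombre maximal de passages d'une probabilité d'inclusion entre 0,05 et 0,95 est d'ordre $\min\{L\sqrt p,\ p\sqrt L,\ p^2\}$. On en déduit une borne inférieure pour les méthodes de Monte Carlo séquentielles.

## 1. INTRODUCTION AND MOTIVATION

Variable selection with the g-prior of Zellner (1986) can depend strongly on $g$ (Fernández, Ley & Steel, 2001; Liang et al., 2008). Bornn, Doucet & Gottardo (2010) proposed tracing this dependence with a single sequential Monte Carlo (SMC) run. Their particles are reweighted as $g$ increases, and are resampled and moved only when the effective sample size (ESS) becomes small. In their example with 15 predictors, this gave more accurate inclusion probabilities than repeated Markov chain runs of the same total cost.

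The saving depends on how rarely the particles must be moved, and hence on how often the posterior changes substantially. With $2^p$ competing models, it is not obvious that this number is polynomial in $p$, or that it stays bounded as the sample size grows. It is also not obvious that any inclusion probability can rise and fall more than a few times.

The closest precedent concerns the Lasso. Mairal & Yu (2012) showed that its path can have $(3^p+1)/2$ linear pieces, although approximate paths can be much shorter. That result describes an optimizer and not a distribution. For paths of distributions, Štefankovič, Vempala & Vigoda (2009) constructed short cooling schedules for Gibbs families. Guo et al. (2026) recently obtained sample bounds for partition function ratios in such families that are optimal over a broad range of parameters, and Le Fay, Chopin & Vihola (2026) bound the length of SMC tempering schedules for smooth log-concave targets. In the lower bounds for Gibbs families, energies and multiplicities are chosen freely. In regression, all $2^p$ marginal likelihoods come from one Gram matrix, so those examples do not say what a data set can produce. We know of no earlier worst-case bounds for the g-prior path.

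We determine the worst case up to absolute constants, under a uniform prior on models, for large $p$ and $n\ge p+2$. On the range $1\le g\le e^{10}$, essentially the one examined by Bornn et al. (2010), a fixed fraction of the predictors can alternate between near-certain exclusion and near-certain inclusion order $\sqrt p$ times. Over all $g>0$ the order is $p^2$. No data set does worse in either case.

Section 2 gives the notation. Section 3 states the upper bound and the matching example, and Section 4 derives the consequences for SMC. Section 5 discusses the scope of the results. Proofs are collected in the Appendix.

## 2. SEQUENTIAL MONTE CARLO ALONG A PATH OF g-PRIORS

Let $\mathbf y\in\mathbb R^n$ be a nonzero response, and let $\gamma\in\{0,1\}^p$ index a model with $q_\gamma$ predictors and an intercept. Write $\rho_\gamma\in[0,1]$ for its residual sum of squares divided by $\mathbf y^{\mathrm T}\mathbf y$. With a uniform prior on models, Equation (6) of Bornn et al. (2010) becomes

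$$\pi_g(\gamma)\propto(1+g)^{-q_\gamma/2}(1+g\rho_\gamma)^{-n/2}.\tag{1}$$

The sensitivity plot shows the inclusion probabilities $\pi_g(\gamma_j=1)$ against $\log g$.

An SMC approximation consists of $N$ models with normalized weights $W^{(i)}$, and its ESS is $1/\sum_i(W^{(i)})^2$. If independent draws from $\nu$ are reweighted to $\pi$, then $N/\mathrm{ESS}$ converges to

$$\mathcal R(\pi\mid\nu)=\sum_\gamma\pi(\gamma)^2/\nu(\gamma).$$

We use the threshold $2N/3$ from Section 3.1 of Bornn et al. (2010). The *population ESS rule* starts at $g^{(0)}=1$ and makes its next move at the smallest $g^{(k+1)}>g^{(k)}$ with $\mathcal R(\pi_{g^{(k+1)}}\mid\pi_{g^{(k)}})\ge3/2$.

### 2.1. Measuring the Path

A predictor has $T$ *reversals* in an interval $I$ if its inclusion probability is alternately at most 0.05 and at least 0.95 at some points $g_0<\dots<g_T$ of $I$. The *length* of the path is

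$$\mathcal L(I)=\sup\sum_t\|\pi_{g_t}-\pi_{g_{t-1}}\|_{\mathrm{TV}},$$

where the supremum is over finite increasing sequences in $I$, and the norm is the largest difference in the probability of an event. No predictor has more than $\mathcal L(I)/0.9$ reversals. We write

$$M(p,L)=\min\{L\sqrt p,\ p\sqrt L,\ p^2\},$$

and use $c$ and $C$ for positive absolute constants whose values may change.

## 3. PRIOR SENSITIVITY IN THE WORST CASE

### 3.1. A Bound for All Data

**Theorem 1.** *For all positive integers $n,p$, all numbers $\rho_\gamma\in[0,1]$ and all $L\ge1$, the family (1) satisfies*

$$\mathcal L([1,e^L])\le C\,M(p,L),\qquad \mathcal L((0,\infty))\le Cp^2.$$

These bounds do not involve the sample size, the signal strength or the conditioning of the design. The term $L\sqrt p$ adapts the convexity argument of Štefankovič et al. (2009). Its explicit form, inequality (3) of the Appendix, shows that no data set with 15 predictors has more than 16 reversals on $[1,e^{10}]$.

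The other two terms use the particular form of (1). We couple all the posteriors through the Gumbel-max representation (Yellott, 1977) and count how often the maximizing model changes. Kalai & Vempala (2005) count changes of a perturbed leader in a similar spirit.

### 3.2. Data That Attain the Bound

**Theorem 2.** *Let $p\ge2^{15}$, $n\ge p+2$ and $L\ge10$. There are a response, a design of full column rank, and points $g_0<\dots<g_T$ in $[1,e^L]$ with $T\ge c\,M(p,L)$, such that:*

*(a) at least $p/32$ predictors have inclusion probability at most 0.05 at every $g_t$ with $t$ even, and at least 0.95 at every $g_t$ with $t$ odd;*

*(b) there are disjoint sets of models $S_0,\dots,S_T$ with $\pi_{g_t}(S_t)\ge0.99$.*

Both the largest length and the largest number of reversals therefore have order $M(p,L)$. The growth is linear in $L$ up to $L=p$, proportional to $\sqrt L$ up to $L=p^2$, and then stops.

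The design is a binary counter driven by $g$. Each digit can be set either by many subsets of predictors that fit slightly worse, or by one subset of the same size that fits slightly better. As $g$ grows, the posterior gives up multiplicity in exchange for fit, and visits the counter values in order. When the counter is exhausted, additional predictors enter and reduce every residual by a common factor, which resets it. The predictors encoding the last digit reverse at every step.

### 3.3. Selected Models

The gap between the two levels in the definition of a reversal matters. Recall that the median probability model contains the predictors whose inclusion probability is at least $1/2$ (Barbieri & Berger, 2004).

**Proposition 1.** *Let $p\ge14$ and $n\ge p+2$. For any data, $(0,\infty)$ can be divided into at most $2p+1$ intervals, on each of which one fixed model has highest posterior probability. For some data of full rank, the median probability model changes at least $2^{\lfloor(p-2)/6\rfloor-1}-1$ times on $(0,\infty)$.*

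The exponential complexity of the Lasso path thus has a Bayesian counterpart. By Theorem 1, it can arise only through very small fluctuations about $1/2$.

## 4. THE NUMBER OF PARTICLE MOVES

We now ask how far the savings of SMC could be increased by better kernels, weights or grids.

**Theorem 3.** *(a) For all data and all $L\ge1$, the population ESS rule makes at most $CL\sqrt p$ moves in $[1,e^L]$.*

*For the data of Theorem 2, the following also hold.*

*(b) The population ESS rule makes at least $T$ moves in $[1,e^L]$, and every distribution $\nu$ on models satisfies $\max_t\mathcal R(\pi_{g_t}\mid\nu)\ge0.98(T+1)$.*

*(c) Suppose a method reports $N$ weighted particles with $\mathrm{ESS}\ge2N/3$ at each point of a finite grid spanning $[1,e^L]$. Suppose that, for one of the predictors in Theorem 2(a), its weighted inclusion frequencies, interpolated linearly in $\log g$, are within 0.05 of the truth throughout $[1,e^L]$. Then the method changes the particle positions at least $T$ times.*

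Part (c) applies to each realized run. It allows any $N$, any adaptive grid, any backward kernel, and even exact posterior draws. For $10\le L\le p$ we have $T\ge cL\sqrt p$, so the order in part (a) cannot be improved.

Part (b) covers importance sampling from a mixture of posteriors, as in Buta & Doss (2011). Its order is also sharp for $10\le L\le p$. Indeed, by part (a), the uniform mixture of the $\pi_{g^{(k)}}$ with $g^{(k)}\le e^L$ has $\mathcal R\le CL\sqrt p$ throughout $[1,e^L]$.

## 5. EXTENSIONS AND CONCLUSIONS

The bound $CL\sqrt p$, for both length and moves, extends to any prior on models that is free of $g$ and gives the full model mass at least $2^{-p}$. One inserts the prior masses into the function $F$ of the Appendix, and (2) remains valid. This includes the prior that is uniform on model size.

Theorem 2 also limits curve fitting. Xi et al. (2025) smooth and extrapolate tempered expectations by exploiting their analyticity. Our inclusion curves are analytic too, but any approximation within 0.05 crosses $1/2$ at least $T$ times. It therefore needs at least $T$ linear pieces, or degree at least $T$ as a rational function of $\log g$.

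The results have some limitations. Our designs are nearly collinear and our constants are far from optimal, so the examples say nothing about typical data. The regimes $L>p$ and the example in Proposition 1 involve values of $g$ far beyond those used in practice. For $L>p$ we determine the order of the length and of the number of reversals, but not that of the number of ESS moves. Finally, Theorem 3(a) counts moves and does not bound the mixing time of the kernel used in a move.

## APPENDIX

**Proof of Theorem 1.** Let $*$ denote a model with the smallest $\rho_\gamma$.

*Step 1: the bound $L\sqrt p$.* Define

$$G_\gamma(g)=\frac{q_\gamma}2\log(1+g)+\frac n2\log\frac{1+g\rho_\gamma}{1+g\rho_*},\qquad F(g)=\log\sum_\gamma e^{-G_\gamma(g)},$$

so that $\pi_g(\gamma)=e^{-G_\gamma-F}$. The derivative

$$G_\gamma'=\frac{q_\gamma}{2(1+g)}+\frac{n(\rho_\gamma-\rho_*)}{2(1+g\rho_\gamma)(1+g\rho_*)}$$

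is nonnegative and nonincreasing. Taking moments under $\pi_g$ gives $F'=-EG'\le0$ and $F''=\operatorname{Var}G'-EG''\ge\operatorname{Var}G'$. Since $F\ge-G_*$, integration by parts yields

$$\int_0^z gF''(g)\,dg\le F(0)-F(z)\le D(z):=p\log2+\frac p2\log(1+z).\tag{2}$$

The total variation speed of the path is $\frac12E|G'-EG'|$, which is at most both $-F'$ and $\frac12\sqrt{F''}$. By (2) and the Cauchy–Schwarz inequality,

$$\mathcal L((0,z])\le D(z),\qquad \mathcal L([1,e^L])\le\tfrac12\sqrt{L\,D(e^L)}\le L\sqrt p.\tag{3}$$

*Step 2: a coupling.* Put $s=\log g$, and let dots denote derivatives in $s$. Set

$$a=\tfrac12\log(1+g),\qquad v_\gamma=\frac1{1+g\rho_\gamma},\qquad V_\gamma=\frac n2v_\gamma,\qquad \ell_\gamma=-q_\gamma a+\frac n2\log(gv_\gamma).$$

Then $\pi_g(\gamma)\propto e^{\ell_\gamma}$, $\dot\ell_\gamma=V_\gamma-q_\gamma\dot a$ and $\dot v_\gamma=-v_\gamma(1-v_\gamma)$. Also, $\dot a$ increases from $0$ to $1/2$.

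Let $\xi_\gamma$ be independent standard Gumbel variables, and let $\Gamma(s)$ be the right-continuous maximizer of $\ell_\gamma(s)+\xi_\gamma$. Since $\Gamma(s)\sim\pi_g$, the length of an interval is at most the expected number of jumps of $\Gamma$ in it.

Two models *tie* when their values of $\ell+\xi$ agree. The $g$-derivative of $\ell_\gamma-\ell_{\gamma'}$ has a numerator of degree at most two. Almost surely, therefore, each pair ties at most three times, always with unequal slopes, and no three models tie together. So $\Gamma$ has at most $2\cdot4^p$ jumps, and each increases $\dot\ell_\Gamma$ by some $\Delta>0$.

Put $K=3p$, and let $\Omega_0$ be the event $\max\xi-\min\xi\le K$. Differences of Gumbel variables are logistic, so $P(\Omega_0^c)\le4^pe^{-3p}$. As $e^3>16$, the event $\Omega_0^c$ contributes at most 2 to the expected number of jumps.

*Step 3: the bound $p^2$.* We claim that on $\Omega_0$ each pair ties at most twice in $s\ge24p$.

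The difference of the two curves is monotone unless one model has $k\ge1$ more predictors and a smaller residual $\rho'<\rho$. In that case let $t=\log(1+g)$, and let $d(t)$ be $\ell$ for the larger model minus $\ell$ for the smaller. Direct calculation gives $d(0)=0$ and

$$2d'(t)=\frac n{1+\varphi(t)}-k,\qquad \varphi(t)=c_1e^{-t}+c_2+c_3e^t,$$

$$(c_1,c_2,c_3)=\frac{\big((1-\rho)(1-\rho'),\ 2\rho'(1-\rho),\ \rho\rho'\big)}{\rho-\rho'}.$$

Here $c_2\le2\sqrt{c_1c_3}$, because $\rho'(1-\rho)\le\rho(1-\rho')$. If $\varphi\equiv0$, then $d$ is linear and the claim holds. Otherwise $\varphi$ is positive and strictly convex.

Suppose there are three ties, the first at $t_1\ge24p=8K$. By Rolle's theorem, $\varphi$ equals $n/k-1$ twice after $t_1$. Hence $n\ge k+1$, and on $[0,t_1]$ the function $\varphi$ decreases and exceeds $n/k-1$. Thus $-2d'$ is positive and decreasing there, with integral $-2d(t_1)\le2K$. It follows that $-2d'(t_1/2)\le4K/t_1\le1/2$, so

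$$\varphi(t_1/2)\le\frac{n-k+1/2}{k-1/2}\le3\Big(\frac nk-1\Big)<3\varphi(t_1).$$

On the other hand, $\varphi'(t_1)<0$ gives $c_3e^{t_1}<c_1e^{-t_1}$. Therefore

$$\varphi(t_1)\le4c_1e^{-t_1}\le4e^{-t_1/2}\varphi(t_1/2).$$

Together these give $e^{t_1/2}<12$, contradicting $t_1\ge24$. This proves the claim.

Order the models of each size by increasing $\rho_\gamma$, breaking ties in a fixed way. A model can equal $\Gamma(s)$ only if its $\xi_\gamma$ exceeds those of all its predecessors, which has probability $1/i$ for the $i$th model. The number $R$ of such candidates therefore satisfies $ER\le(p+1)(1+p\log2)$.

The upper envelope of $R$ continuous functions on an interval, any two of which meet at most twice, has at most $2R-1$ pieces (Davenport & Schinzel, 1965; Sharir & Agarwal, 1995). Hence $\mathcal L([e^{24p},\infty))\le2+2ER$. Adding $D(e^{24p})$ from (3) gives $\mathcal L((0,\infty))\le Cp^2$.

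*Step 4: the total change of slope.* We show that for $p\ge10$, on $\Omega_0$,

$$\sum_{\text{jumps at }s>24p}\min(\Delta,p)\le Cp^2.\tag{4}$$

In this range $a>12p$. We use the elementary inequality

$$V_{\gamma'}-V_\gamma\le v_{\gamma'}\,\frac n2\log\frac{v_{\gamma'}}{v_\gamma}.\tag{5}$$

Call the maximizer of $\ell+\xi$ among models of size $q$ the *leader* of that size, and write $V_{(q)}$ for its value of $V$. We need two facts.

(i) The function $V_{(q)}$ is nonincreasing between changes of leader, and its upward jumps total at most $K$. Indeed, at a change from $\gamma$ to $\gamma'$, the tie and (5) give $0<V_{\gamma'}-V_\gamma\le\xi_\gamma-\xi_{\gamma'}$, and these bounds telescope.

(ii) Suppose $\gamma$ overtakes a model $\gamma'$ with $k\ge1$ more predictors. The tie gives $\frac n2\log(V_{\gamma'}/V_\gamma)\ge ka-K\ge ka/2$, so $V_{\gamma'}-V_\gamma\ge V_\gamma ka/n$. Comparing slopes gives $V_{\gamma'}-V_\gamma\le k/2$. Hence, at that time,

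$$V_\gamma\le\frac n{2a},\qquad V_{\gamma'}\le\frac n{2a}+\frac p2.$$

By (i), jumps that preserve size contribute at most $(p+1)K$ to (4). Let $s_c$ be the first time after $24p$ at which the size of $\Gamma$ decreases, with $s_c=\infty$ if there is none. At most $p+1$ jumps in $(24p,s_c]$ change size. It remains to treat changes of size after a finite $s_c$.

*Case A: $a(s_c)\ge n/p$.* Both bounds in (ii) are at most $p$ from $s_c$ on. Call a change of size after $s_c$ *steep* if the model being left has $V>4p$. By (ii), a steep jump goes from some size $q$ to a larger size $q'$. If $\Gamma$ later returns to size $q$, then the leader of size $q$ has meanwhile overtaken the leader of size $q'$. At that time $V_{(q)}\le p$, and by (i), $V_{(q)}\le4p$ ever after. Each size is therefore left by at most one steep jump, and steep jumps contribute at most $p^2$.

Now let $\psi=\min(\dot\ell_\Gamma,5p)$, which lies in $[-p/2,5p]$. No jump decreases $\psi$, and a change of size that is not steep increases it by at least $\min(\Delta,p)$. Between jumps, $\psi$ decreases only while $V_\Gamma\le6p$. The term $-q_\Gamma\dot a$ accounts for a total decrease of at most $p/2$. By (i), once $V_{(q)}\le6p$, its total subsequent decrease is at most $6p+K=9p$. The jumps of $\psi$ thus total at most $6p+9p(p+1)$, which proves (4).

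*Case B: $a(s_c)<n/p$.* Since $\Gamma$ is the maximizer, $\frac n2\log(v_*/v_\Gamma)\le pa+K\le2pa$ for all $s>24p$. At $s_c$, fact (ii) gives $v_\Gamma\le1/a(s_c)$, so $v_*(s_c)\le e^4/a(s_c)\le1/2$. The odds $v_*/(1-v_*)$ are proportional to $e^{-s}$. By (5), at time $s_c+u$ we have

$$0\le V_*-V_\Gamma\le2pa\,v_*\le4e^4p(1+u)e^{-u}.$$

The function $\psi=\dot\ell_\Gamma-V_*$ is therefore bounded in absolute value by $Cp$, and its jumps are the increments $\Delta$. Between jumps, $|\dot\psi|\le p\ddot a+V_*-V_\Gamma$, because $v(1-v)$ is 1-Lipschitz on $[0,1]$. This bound integrates to at most $Cp$. The increments after $s_c$ thus total at most $Cp$, and (4) follows.

*Step 5: the bound $p\sqrt L$.* By Steps 1 and 3 we may assume $L>24p$ and $p\ge10$.

Models $\gamma,\gamma'$ tie at time $s$ and height $z$ when $(\xi_\gamma,\xi_{\gamma'})=(z-\ell_\gamma(s),z-\ell_{\gamma'}(s))$. This map of $(s,z)$ has Jacobian $|\dot\ell_{\gamma'}-\dot\ell_\gamma|$. The density of the two variables, multiplied by the probability that all other models lie below $z$, is

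$$e^{\ell_\gamma+\ell_{\gamma'}-2z}\exp\Big(-e^{-z}\sum_{\gamma''}e^{\ell_{\gamma''}}\Big).$$

Its integral over $z$ is $\pi_g(\gamma)\pi_g(\gamma')$. By change of variables, jumps from $\gamma$ to $\gamma'$ have intensity $\pi_g(\gamma)\pi_g(\gamma')(\dot\ell_{\gamma'}-\dot\ell_\gamma)_+$.

The expected number of jumps in $(24p,L]$ with $\Delta\le\eta$ is consequently at most $\eta L$. For $\eta\le p$, inequality (4) bounds the number of other jumps on $\Omega_0$ by $Cp^2/\eta$. Taking $\eta=p/\sqrt L$ and using (3) on $[1,e^{24p}]$, we obtain

$$\mathcal L([1,e^L])\le24p^{3/2}+2+\eta L+Cp^2/\eta\le Cp\sqrt L.\qquad\blacksquare$$

**Proof of Theorem 2.**

*Step 1: multiplicative residuals.* Given distinct positive *exponents* $\tau_1,\dots,\tau_J$, there are linearly independent vectors $w,w_1,\dots,w_J$ with $\|w\|=1$ such that, for every set $S$,

$$\operatorname{dist}^2\big(w,\operatorname{span}\{w_j:j\in S\}\big)=\exp\Big(-\sum_{j\in S}\tau_j\Big).\tag{6}$$

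This is the classical computation behind Müntz's theorem (Borwein & Erdélyi, 1995). Put $z_j=e^{-\tau_j/2}$, and take the square-summable sequences $w_j=(1,z_j,z_j^2,\dots)$ and $w=(1,0,0,\dots)$. By Cauchy's formula, the Gram determinant of such sequences is $\prod_{i<j}(z_i-z_j)^2/\prod_{i,j}(1-z_iz_j)$. Adjoining $w$, which corresponds to $z=0$, multiplies it by $\prod_{j\in S}z_j^2$. This proves (6).

*Step 2: blocks.* Let $\mathcal Y$ and $\mathcal H$ be orthogonal finite-dimensional spaces, and let $\mathbf y\in\mathcal Y$ be a unit vector. Give each predictor $j$ a *raw vector* $a_j+b_j$, with $a_j\in\mathcal Y$ and $b_j\in\mathcal H$. Define its column as

$$\mathbf x_j=a_j+\varepsilon^{-1}b_j+\varepsilon f_j,$$

where the $f_j$ are orthonormal and orthogonal to both spaces. The columns are linearly independent. Since $n\ge p+2$, we may embed them and $\mathbf y$ isometrically in the orthogonal complement of the intercept in $\mathbb R^n$. Then

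$$\rho_\gamma=\min_\beta\Big\{\big\|\mathbf y-\textstyle\sum\beta_ja_j\big\|^2+\varepsilon^{-2}\big\|\sum\beta_jb_j\big\|^2+\varepsilon^2\|\beta\|^2\Big\},$$

with sums over the predictors in $\gamma$.

As $\varepsilon\to0$, this converges to the minimum of the first term subject to $\sum\beta_jb_j=0$. For the upper bound, substitute the constrained minimizer. For the lower bound, note that the penalized minimizer has $\|\sum\beta_jb_j\|\le\varepsilon$, so it lies within $O(\varepsilon)$ of the constraint subspace.

We work with these limiting values of $\rho_\gamma$. Our conclusions will be finitely many strict inequalities, so they persist for small $\varepsilon>0$.

A *block* with $k$ slots and *output* $o\in\mathcal Y\oplus\mathcal H$ is built as in a monotone span program (Karchmer & Wigderson, 1993). In a new orthogonal summand of $\mathcal H$, choose $\zeta_1,\dots,\zeta_k$ whose only linear relation is $\sum\zeta_l=0$. Slot $l$ holds one predictor with raw vector $o/k+\zeta_l$, or two such predictors if the slot is *doubled*. The block is *complete* in $\gamma$ if $\gamma$ contains a predictor from every slot.

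The $\zeta_l$ cancel only when all slots have the same total coefficient. Hence

$$\rho_\gamma=\operatorname{dist}^2\big(\mathbf y,\ \mathcal Y\cap\operatorname{span}\{\text{outputs of complete blocks}\}\big).\tag{7}$$

*Step 3: the counter.* Let $r$ and $m$ be powers of two, and let $0<r\delta<\tau$ and $\sigma\ge1$. Using (6), take $w$, vectors $w_b$ with exponents $2^b\delta$ for $0\le b<\log_2r$, and vectors $w_b'$ with exponents $2^b\tau$ for $0\le b<\log_2m$. Let $\mathcal Y$ be spanned by these and an orthogonal unit vector $u$, and put

$$\mathbf y=(1-e^{-\sigma})^{1/2}u+e^{-\sigma/2}w.$$

Choose orthonormal vectors $h_b\in\mathcal H$ for $0\le b<\log_2r$. We use the following blocks, with integers $k_b,k,\alpha$ chosen in Step 4. Any remaining predictors have raw vector zero.

| Block | Output | Slots | Doubled slots |
|---|---|---|---|
| key | $u-\sum_bh_b$ | $1$ | $0$ |
| $A_b^+$, $A_b^-$ | $h_b\pm\Lambda w_b$ | $k_b$ each | $0$ |
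| $B_b$ | $h_b$ | $2k_b$ | $2^b\alpha$ |
| $Z_b$ | $w_b'$ | $2^bk$ | $0$ |

A model is *valid* if it contains the key and, for every $b$, completes $B_b$ or both $A_b^\pm$. For a valid model, let $i_b=1$ if at least two of these three blocks are complete, and $i_b=0$ otherwise. Let $j_b$ indicate that $Z_b$ is complete. The *state* of the model is $(j,i)$, where $j=\sum2^bj_b$ and $i=\sum2^bi_b$.

For a valid model, the subspace in (7) is spanned by $u$, the $w_b$ with $i_b=1$, and the $w_b'$ with $j_b=1$. By (6),

$$\rho_\gamma=\exp(-\sigma-j\tau-i\delta).\tag{8}$$

For an invalid model, either the subspace is orthogonal to $u$, or there is a $b$ for which exactly one of $A_b^\pm$ is complete and $B_b$ is not. In the latter case, every vector in the subspace has $w_b$-coefficient equal to $\pm\Lambda$ times its $u$-coefficient. The projection of $\mathbf y$ has norm at most one, so its $u$-coefficient is $O(1/\Lambda)$. Since $1-e^{-\sigma}>1/2$, we can fix $\Lambda$ so that all invalid models have $\rho_\gamma>1/2$.

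*Step 4: parameters.* Let $H\ge1024$ be the largest power of two not exceeding $p/32$, so that $n\ge32H$. We may assume $L\le H^2/4$, because reducing $L$ to this value changes $M(p,L)$ by at most a constant factor.

If $L\ge64$, let $m$ be the largest power of two not exceeding $\min(H,L/64)$, and put $\tau=L/(2m)$ and $s_0=L/2$. If $L<64$, put $m=1$, $\tau=32$ and $s_0=8$. In both cases $32\le\tau\le H/8$.

Let $r\ge2$ be the largest power of two with $r^2\le H\tau/8192$, and set

$$k=H/m,\qquad \alpha=H/r,\qquad \delta=256/\alpha,\qquad k_0=H,\qquad k_b=2^b\alpha\quad(b\ge1).$$

Then $\alpha\ge256$, $\delta\le1$ and $\tau/128<r\delta\le\tau/32$. Also $Q:=1+2\sum k_b\le4H$, and the blocks use at most $10H\le p$ predictors.

For $L\ge64$ we have $mr\ge c\sqrt{HmL}$ and $m\ge\min(H,L/128)$. For $L<64$ we have $r\ge c\sqrt H$. In either case,

$$mr-1\ge c\,M(p,L).\tag{9}$$

*Step 5: the weights of the states.* Let $s=\log g\ge8$, and define

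$$\omega=\frac1{1+\sqrt{1+g}},\qquad \lambda=-\log\omega,\qquad \kappa=\log(2-\omega),\qquad \Phi(x)=\frac n2\log(1+e^x).$$

Then $\omega<0.02$, $s/2\le\lambda\le s$ and $1/2\le\kappa\le\log2$. Let $P_\omega$ include the predictors independently with probability $\omega$. By (1), the posterior is proportional to the weight $P_\omega(\gamma)\exp\{-\Phi(s+\log\rho_\gamma)\}$.

A doubled slot is filled with probability $\omega e^\kappa$. The valid configurations of digit $b$ with $i_b=0$ and $i_b=1$ therefore have respective probabilities

$$\omega^{2k_b}e^{2^b\alpha\kappa}(1-\omega^{k_b})^2\qquad\text{and}\qquad \omega^{2k_b}\big[1+2(1-\omega^{k_b})\omega^{k_b}e^{2^b\alpha\kappa}\big].\tag{10}$$

Here $\omega^{k_b}e^{2^b\alpha\kappa}\le(2\omega)^{k_b}$ and $k_b\ge256\cdot2^b$. The incomplete blocks $Z_b$ together contribute a factor between $1-2\omega$ and $1$. Thus the weight of state $(j,i)$ is within a factor 2 of $\omega^Qe^{(r-1)\alpha\kappa}e^{-\mathcal E(j,i)}$, where

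$$\mathcal E(j,i)=jk\lambda+i\alpha\kappa+\Phi(s-\sigma-j\tau-i\delta).$$

Put $W=\alpha\kappa/\delta=H\kappa/(r\delta)$, so that $16H/\tau\le W\le3H\le n/4$. Let $x(s)\le0$ solve $\Phi'(x)=W$, and let $\bar x\le0$ be the solution when $\kappa$ is replaced by $\log2$. Since $(\log\Phi')'\ge1/2$ on $(-\infty,0]$, we have $\bar x-1\le x(s)\le\bar x$. Set $\sigma=s_0+1-\bar x$.

For $0\le j<m$ and $0\le i<r$, let $s_{j,i}$ be the first $s\ge s_0+j\tau$ at which

$$s-\sigma-j\tau-x(s)=i\delta.$$

The left side is continuous, is at most zero at $s_0+j\tau$, and is at least $r\delta$ at $s_0+j\tau+r\delta+1$. Hence these times exist, increase in the lexicographic order of $(j,i)$, and lie in $[s_0,L]$.

*Step 6: each state dominates in turn.* Fix $s=s_{j,i}$ and $x=x(s)$. Note that $\Phi(x)\le ne^x/2\le2W\le6H$. If $m>1$, then also $H\tau/2\le k\lambda\le2H\tau$. We bound the excess $\mathcal E(j',i')-\mathcal E(j,i)$ from below.

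If $j'=j$ and $i'=i+l$, the excess is

$$\Phi(x-l\delta)-\Phi(x)+\Phi'(x)l\delta.$$

We have $\Phi''(x)\ge W/2$ and $|(\log\Phi'')'|\le1$. For $|l|=1$ the excess is therefore at least $W\delta^2/(4e)=256\kappa/(4e)>11$. By convexity it is at least $11|l|$ for every integer $l$.

If $j'>j$, the excess is at least $k\lambda-H-6H\ge H$.

If $j'=j-l$ with $l\ge1$, observe that for $z\ge\tau/4$,

$$\Phi'(x+z)\ge\min(We^z/2,\ n/4)\ge8H.$$

The term $\Phi$ then increases by at least $8H(l\tau-r\delta-\tau/4)\ge4Hl\tau$. The excess is at least $4Hl\tau-2Hl\tau-H\ge H$.

Finally, the invalid models have total weight at most $e^{-\Phi(s-\log2)}\le e^{-16H(s-1)}$. State $(j,i)$ has weight at least $\frac12e^{-5Hs-6H}$, so the ratio is at most $2e^{-H}$.

Combining these bounds with $mr\le H^2$, the posterior odds against state $(j,i)$ are at most

$$8\sum_{l\ge1}e^{-11l}+(4H^2+2)e^{-H}<0.001.$$

List the numbers $e^{s_{j,i}}$ in increasing order as $g_0,\dots,g_T$, with $T=mr-1$. Together with (9), this proves (b).

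Within a state the posterior is $P_\omega$ conditioned on that state. If $i$ is even, both $A_0^\pm$ are incomplete, and each of their predictors has conditional inclusion probability at most $\omega<0.02$. If $i$ is odd, (10) shows that both blocks are complete with conditional probability at least $1-2(2\omega)^H$. These blocks contain $2H>p/32$ predictors, and $t=jr+i$ has the parity of $i$. This proves (a). ∎

**Proof of Proposition 1.** For the first claim, it suffices to consider one best-fitting model of each size. The log posterior ratio of two of these vanishes at $g=0$, is nonconstant because $n>p$, and has at most two critical points. It therefore has at most two positive zeros. The envelope bound quoted in the proof of Theorem 1 gives at most $2p+1$ pieces.

For the second claim, let $d=\lfloor(p-2)/6\rfloor\ge2$. Use the counter from Step 3 of the preceding proof with $r=2^d$, $m=1$, $k_b=1$, $\alpha=0$ and $\sigma=\delta$. Add a block with $2d+1$ slots and output $\mathbf y$. This uses $6d+2\le p$ predictors.

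Models completing the new block have $\rho_\gamma=0$, and exactly one of them has the minimal size $2d+1$. For all other models the residuals are as before. Each counter value $i$ has exactly one valid model of size $2d+1$, and no smaller one.

Fix $i_0$, put $\log g=(i_0+1/2)\delta$, and let $\delta\to\infty$. By (8), $g\rho_\gamma$ tends to zero for $i\ge i_0$ and to infinity for $i<i_0$. Models larger than $2d+1$ have vanishing relative weight. So do those with $\rho_\gamma>1/2$, since $n>2d+1$. The posterior thus tends to the uniform distribution on $J+1$ models: the new block alone, and the $J=2^d-i_0$ minimal valid models with $i\ge i_0$.

The predictor forming $A_1^+$ belongs to $J/2$ of these models if $i_0\equiv0\pmod4$, and to $J/2+1$ if $i_0\equiv2\pmod4$. Choose $\delta$ large, then $\Lambda$ large, then $\varepsilon$ small. The inclusion probability of this predictor is then alternately below and above $1/2$ for $i_0=0,2,\dots,2^d-2$. ∎

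**Proof of Theorem 3.** (a) Let $g<g'$. Concavity of $G_\gamma$ gives $2G_\gamma(g')-G_\gamma(g)\ge G_\gamma(2g'-g)$. Hence

$$\log\mathcal R(\pi_{g'}\mid\pi_g)\le F(g)+F(2g'-g)-2F(g')\le(g'-g)\int_g^{2g'-g}F''(z)\,dz.$$

Suppose $\log g$ and $\log g'$ lie in $[u,u+h]$ with $h\le1$. Then $g'-g\le2hg$ and $2g'-g\le g'^2/g\le e^{u+2h}$. The last expression is therefore at most

$$b(u,h)=2h\int_{e^u}^{e^{u+2h}}zF''(z)\,dz.$$

Divide $[0,\lceil L\rceil]$ into unit intervals, and repeatedly bisect every interval with $b(u,h)\ge1/3$. Write $D=D(e^{L+2})$. For a fixed dyadic $h$, almost every point lies in at most two of the intervals $[u,u+2h]$. By (2), at most $\min(\lceil L\rceil/h,\,12hD)$ intervals of length $h$ are bisected.

Summing over $h$ shows that the final partition has at most $\lceil L\rceil+C\sqrt{LD}\le CL\sqrt p$ intervals. Since $e^{1/3}<3/2$, none contains two consecutive points $\log g^{(k)}$.

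(b) The Cauchy–Schwarz inequality gives

$$0.98\le\pi_{g_t}(S_t)^2\le\nu(S_t)\,\mathcal R(\pi_{g_t}\mid\nu).$$

Some $S_t$ has $\nu(S_t)\le1/(T+1)$, which proves the second claim. Moreover, $\mathcal R(\pi_{g_t}\mid\nu)\le3/2$ forces $\nu(S_t)>1/2$. Each $\pi_{g^{(k)}}$ therefore serves at most one $g_t$, which proves the first.

(c) The interpolated curve is alternately at most 0.1 and at least 0.9 at the points $g_t$. From each $g_t$, follow its linear piece downwards if $t$ is even and upwards if $t$ is odd, until a grid point is reached. This gives $T+1$ increasing grid points with the same alternation.

For indicators $f_i\in\{0,1\}$ and weights with $\mathrm{ESS}\ge2N/3$,

$$\Big|\sum_i(W^{(i)}-N^{-1})(f_i-\tfrac12)\Big|\le\Big(\frac3{2N}-\frac1N\Big)^{1/2}\frac{\sqrt N}2=\frac1{2\sqrt2}.$$

Two estimates based on the same particle positions thus differ by at most $1/\sqrt2<0.8$. The positions must change between each consecutive pair of the $T+1$ grid points. ∎
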